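# Minimal controller order for robust stabilization of fractional-order linear systems with a convex uncertain leading coefficient: Matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract: This paper determines, up to absolute constant factors, the worst-case controller order needed to stabilize a fully actuated linear system with $m\ge4$ channels, highest derivative $D^{n\alpha}$, $0<\alpha<2$, and a large convex uncertainty in the leading coefficient. The leading coefficient, or its inverse, ranges over a compact convex set of nonsingular matrices with condition number at most $\kappa$. The other coefficients are bounded. For every $m$, we construct a robustly stabilizing dynamic output feedback controller of order at most $m(\alpha\kappa+n)$. For $m\ge4$ and large $\alpha\kappa$, we construct polytopes for which every stabilizing linear time-invariant controller in $D^\alpha$ has order at least $c\,m\alpha\kappa-mn$, where $c>0$ is an absolute constant. The lower bound holds even if the whole pseudo-state is measured and the other coefficients are known. In particular, a system with four pseudo-states and four uncertain parameters can require a controller whose order is exponential in the bit length of its data. Both bounds include the integer-order case $\alpha=1$.**

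**Keywords: Fractional-order system, nonlinear uncertain parameters, robust stabilization, dynamic output feedback, controller order, Loewner operator.**

## 1. Introduction

When the coefficient of the highest derivative of a model is uncertain, as an inertia matrix often is, the uncertain parameters enter the state equation nonlinearly. Xu and Darouach (1998) studied the robustness of such systems, and Xing and Lu (2009) gave linear matrix inequality (LMI) conditions for their fractional-order counterparts. Badri, Sojoodi and Zavvari (2019) proposed dynamic output feedback of a prescribed order for the same model. They argued that dynamic controllers can do more than static ones, and that the order should be kept low.

The LMIs of Badri et al. (2019) are only sufficient, and they use a block-diagonal Lyapunov matrix. Deleting the rows and columns of the controller leaves the same LMI for order zero, so raising the order does not enlarge the class of plants for which they are feasible. Two questions therefore remain. Which of these uncertain systems can be stabilized, and how many controller states does it take?

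For scalar integer-order minimum-phase plants, a known relative degree and a known sign of the high-frequency gain allow robust stabilization (Kwakernaak, 1982; Shim and Jo, 2009). Multivariable results impose positivity or contraction conditions on the uncertain gain matrix (Gündeş and Kabuli, 2001; Back and Shim, 2009; Wang, Isidori and Su, 2015). In those designs the order is fixed by the dimensions of the plant. The same holds for unstructured uncertainty, where an $H_\infty$ controller of the plant order suffices (Gahinet and Apkarian, 1994).

On the other hand, the order of a stable stabilizing controller cannot be bounded in terms of the plant order (Smith and Sondergeld, 1986). In discrete time, Shakouri, Heidema and van Waarde (2026) show that some compact families need feedback that is both nonlinear and dynamic. Zeng, Ozay and Sznaier (2026) show that memory enlarges the set of simultaneously stabilizable pairs, and leave open the quantitative relation between memory and tolerated uncertainty. We know of no earlier matching bounds on the order for multivariable polytopic uncertainty, even for $\alpha=1$.

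This paper answers both questions for the fully actuated model from which Badri et al. (2019) start, with the generalized coordinates measured. If the leading coefficient or its inverse ranges over a compact convex set, then the standing assumption of nonsingularity is already enough for robust stabilization. Order $m(\alpha\kappa+n)$ suffices, whatever the number of uncertain parameters and the size of the other coefficients (Theorem 1). For $m\ge4$ and large $\alpha\kappa$, order proportional to $m\alpha\kappa$ is necessary in the worst case (Theorem 2). Thus no design whose order depends only on the plant dimensions can cover this class.

The lower bound is the main contribution. We construct a polytope that forces a closed-loop transfer function to vary slowly along the positive real axis, and then show that slow variation costs states.

Several ingredients are classical. The controller has the form of a disturbance observer (Shim and Jo, 2009), with a ladder of poles in the spirit of Oustaloup et al. (2000) and steps taken one channel at a time, as in Fisher and Fuller (1958). The use of slit domains for real parameters goes back to Tannenbaum (1980). The rank property of Loewner matrices is standard in realization theory (Antoulas and Anderson, 1986), and Lemma 4 is a localized relative of the Hankel singular value bounds of Glover (1984). Step 5 in the proof of Theorem 2 is an elementary form of the S-procedure.

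Section 2 formulates the problem and collects the lemmas. Section 3 proves the two bounds, Section 4 gives examples, and Section 5 concludes.

**Notations**: $A^T$, $\bar A$ and $A^*$ are the transpose, conjugate and conjugate transpose of $A$. The symbol $\otimes$ is the Kronecker product, $\|\cdot\|$ is the spectral norm, and $\sigma_{\min}$ is the least singular value. For a Hermitian matrix $W$ and a subspace $\mathcal G$, we write $\|W\|_{\mathcal G}=\max\{|\xi^*W\xi|:\xi\in\mathcal G,\ \|\xi\|=1\}$. A prime denotes $d/d\lambda$.

## 2. Preliminaries and problem formulation

Let $D^\alpha$ be the Caputo derivative of order $0<\alpha<2$, and let $D^{j\alpha}$ be its $j$th iterate. Consider

$$MD^{n\alpha}q+F_{n-1}D^{(n-1)\alpha}q+\dots+F_0q=u,\qquad q,u\in\mathbb R^m,\quad n\ge1, \tag{1}$$

with constant uncertain coefficients $M\in\mathcal M$ and $\|F_j\|\le\rho$. With the pseudo-state $x=(q,D^\alpha q,\dots,D^{(n-1)\alpha}q)$, this becomes

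$$D^\alpha x=\tilde Ax+\tilde Bu,\qquad y=Cx. \tag{2}$$

Here $\tilde A$ is the block companion matrix with last block row $-M^{-1}[F_0\ \cdots\ F_{n-1}]$, and $\tilde B$ has the single nonzero block $M^{-1}$ in the last position.

We call $\mathcal M$ *admissible* if it is a nonempty compact set of real nonsingular matrices and either $\mathcal M$ or $\mathcal M^{-1}=\{M^{-1}:M\in\mathcal M\}$ is convex. Its *condition number* is

$$\kappa(\mathcal M)=\max_{M\in\mathcal M}\|M\|\cdot\max_{M\in\mathcal M}\|M^{-1}\|=\kappa(\mathcal M^{-1}). \tag{3}$$

In the notation of Badri et al. (2019), $M=A_n+\Delta_n$, and the last diagonal block of $I+\Delta_I$ is $M^{-1}A_n$. Their polytopic description of $\Delta_I$ thus makes $\mathcal M^{-1}$ convex.

A *controller of order $n_c$* is a real system

$$D^\alpha x_C=A_Cx_C+B_Cy,\qquad u=C_Cx_C+D_Cy,\qquad x_C\in\mathbb R^{n_c}. \tag{4}$$

Define

$$P(\lambda)=M\lambda^n+\sum_{j<n}F_j\lambda^j,\qquad K(\lambda)=-\big(D_C+C_C(\lambda I-A_C)^{-1}B_C\big)\,C\,[I\ \ \lambda I\ \cdots\ \lambda^{n-1}I]^T .$$

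By the Schur complement formula, the closed-loop state matrix $A_{Cl}$ satisfies

$$\det(\lambda I-A_{Cl})=\det(M^{-1})\,\det(\lambda I-A_C)\,\det\big(P(\lambda)+K(\lambda)\big). \tag{5}$$

Let $\Sigma=\{re^{i\phi}:r\ge0,\ |\phi|\le\alpha\pi/2\}$.

**Lemma 1** (Matignon, 1996; Sabatier et al., 2010): The system $D^\alpha x=Ax$ is asymptotically stable if and only if $A$ has no eigenvalue in $\Sigma$.

For $\lambda=re^{i\phi}\in\Sigma$ and $\omega>0$, taking the real part of $e^{-i\phi/2}(\lambda+\omega)$ gives

$$|\lambda+\omega|\ge(r+\omega)\cos(\alpha\pi/4). \tag{6}$$

The set $\mathcal L=\{\lambda/(\lambda+1):\lambda\in\Sigma\}\cup\{1\}$ is compact, is invariant under $z\mapsto1-z$, and meets the real axis in $[0,1]$. Each of its points is within $\frac12\tan(\alpha\pi/4)$ of $[0,1]$, because

$$\Big|\frac{\lambda}{\lambda+1}-\frac r{r+1}\Big|\le\frac{2r\sin(\alpha\pi/4)}{(r+1)^2\cos(\alpha\pi/4)}\le\frac12\tan\frac{\alpha\pi}4 . \tag{7}$$

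The next lemma constructs the controller. For a fixed real matrix $M_0$, put $\Xi(X,M)=M_0+X(M-M_0)$.

**Lemma 2**: Let $\mathcal M$ be a compact set of nonsingular matrices. Let $X_0=0,X_1,\dots,X_\ell=I$ be real matrices such that

$$\det\Xi\big(X_{j-1}+z(X_j-X_{j-1}),M\big)\ne0\qquad(1\le j\le\ell,\ z\in\mathcal L,\ M\in\mathcal M). \tag{8}$$

Put $r=\sum_j\operatorname{rank}(X_j-X_{j-1})$. Then for every $\rho$ there is a controller of order $r+m(n-1)$, with $y=q$, that stabilizes (1) for all $M\in\mathcal M$ and $\|F_j\|\le\rho$.

**Proof**: For $R>1$ and $\Omega>0$, define

$$T(\lambda)=\sum_{j=1}^\ell(X_j-X_{j-1})\frac{\lambda}{\lambda+R^j},\qquad Q=I-T,\qquad d=(\lambda+1)^n,\qquad\varphi=\Big(\frac\Omega{\lambda+\Omega}\Big)^{n-1},$$

and take

$$K=d\,\varphi\,T^{-1}Q\,M_0 . \tag{9}$$

We first realize $K$. We have $Q=C_Q(\lambda I-A_Q)^{-1}B_Q$, where $A_Q$ is diagonal of size $r$ with entries among the numbers $-R^j$. Hence

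$$T^{-1}Q=C_Q(\lambda I-A_Q-B_QC_Q)^{-1}B_Q .$$

The function $(\lambda+1)T^{-1}Q$ is proper and has a realization with the same state matrix. Connect it in series with $m$ copies of the proper scalar filter $(\lambda+1)^{n-1}\varphi$. This realizes $K$ with $r+m(n-1)$ states, and

$$\det(\lambda I-A_C)=(\lambda+\Omega)^{m(n-1)}\det(\lambda I-A_Q)\det T(\lambda).$$

By (5) and Lemma 1, it suffices to show that

$$\frac{T(P+K)}d=\Xi(T,M)+T\,\frac{P-Md}{d}+(\varphi-1)QM_0 \tag{10}$$

is nonsingular on $\Sigma$. The estimates below are uniform in $\lambda\in\Sigma$ and in the plant.

By compactness, the matrices in (8) satisfy $\sigma_{\min}\ge\delta$ for some $\delta>0$. Given $\lambda$, choose $j$ for which $\log R^j$ is nearest to $\log|\lambda|$, with $j=1$ if $\lambda=0$. By (6),

$$T(\lambda)=X_{j-1}+\frac\lambda{\lambda+R^j}(X_j-X_{j-1})+O(R^{-1/2}),\qquad\|T(\lambda)\|=O(|\lambda|/R).$$

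Moreover,

$$\|(P-Md)/d\|=O\big(1/(1+|\lambda|)\big). \tag{11}$$

So we can fix $R$ such that the sum of the first two terms of (10) has $\sigma_{\min}\ge\delta/2$.

For this $R$ we have $\|Q\|=O(1/(1+|\lambda|))$, while $|\varphi-1|=O(|\lambda|/\Omega)$. The last term of (10) is therefore $O(1/\Omega)$, and a large $\Omega$ completes the proof. ■

The remaining two lemmas serve the lower bound. The first says that eigenvalues lying close to a forbidden ray must move slowly.

**Lemma 3**: Let $Y$ be a $2\times2$ matrix function that is holomorphic in the interior of $\Sigma$ and has no eigenvalue in $[0,\infty)$ there. Suppose that for $\lambda>0$

$$Y=\begin{bmatrix}a+ib&w\\ \bar w&a-ib\end{bmatrix},\qquad a,b\in\mathbb R. \tag{12}$$

Then $b\neq0$ and $|\lambda a'|\le2|b|/\alpha$ at every $\lambda>0$ where $a>0$.

**Proof**: The eigenvalues of (12) are $a\pm\sqrt{|w|^2-b^2}$. Where $a>0$ they cannot be real. They are thus $\mu=a+i\beta$ and $\bar\mu$, with $0<\beta\le|b|$, and they depend smoothly on real $\lambda$ nearby.

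Use the square root that maps $\mathbb C\setminus[0,\infty)$ onto the upper half-plane. Then $\sqrt\mu=z=z_1+iz_2$ with $z_1>z_2>0$, and $\sqrt{\bar\mu}=-\bar z$. Let the constant $c$ be the value of $|z|$ at the point considered. The function

$$h=\operatorname{tr}\,(cI-\sqrt Y)^{-1}$$

is holomorphic in the interior of $\Sigma$ and has positive imaginary part. The Schwarz–Pick lemma, applied to $s\mapsto h(s^\alpha)$ on the right half-plane, gives $|\lambda h'|\le\operatorname{Im}h/\alpha$ for $\lambda>0$.

On the real axis near our point, $h=(c-z)^{-1}+(c+\bar z)^{-1}$. At the point itself $|c\mp z|^2=2c(c\mp z_1)$, so

$$\operatorname{Im}h=\frac1{z_2},\qquad|h'|\ge|z'|\Big(\frac1{|c-z|^2}-\frac1{|c+z|^2}\Big)=\frac{|z'|\,z_1}{c\,z_2^2}.$$

Hence $|\lambda z'|\le cz_2/(\alpha z_1)$. Since $c^2<2z_1^2$ and $\beta=2z_1z_2$,

$$|\lambda a'|\le|\lambda\mu'|=2c|\lambda z'|\le4z_1z_2/\alpha=2\beta/\alpha\le 2|b|/\alpha.$$

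■

The second says that a slowly varying rational matrix needs many states to travel far in many directions.

**Lemma 4**: Let $W(\lambda)=D+C(\lambda I-A)^{-1}B$ be a complex $k\times k$ function, where $A$ has size $\nu$ and no eigenvalue in $[0,\infty)$. Let $\xi_l$, $l\in S$, be orthonormal vectors, let $\lambda_l>0$, and put $\Theta(\lambda)=\sum_{l\in S:\,\lambda_l\le\lambda}\xi_l\xi_l^*$. Suppose that

$$\big\|\Theta(\lambda)\big(W(\lambda)-W(\mu)\big)\Theta(\mu)\big\|\le\psi\big(|\log(\lambda/\mu)|\big)\qquad(\lambda,\mu>0).$$

Then

$$\Big|\sum_{l\in S}\xi_l^*\big(W(\infty)-W(\lambda_l)\big)\xi_l\Big|\le\nu\int_0^\infty\frac{\psi(s)}{\sinh(s/2)}\,ds. \tag{13}$$

**Proof**: The resolvent identity gives

$$\mathcal K(s,t):=\frac{W(e^s)-W(e^t)}{2\sinh((s-t)/2)}=-\big[e^{s/2}C(e^sI-A)^{-1}\big]\big[e^{t/2}(e^tI-A)^{-1}B\big].$$

Both brackets are square integrable on $\mathbb R$. The operator on $L^2(\mathbb R;\mathbb C^k)$ with kernel $\Theta(e^s)\mathcal K(s,t)\Theta(e^t)$ therefore has rank at most $\nu$. Its trace is $\int\operatorname{tr}\big(\Theta(e^s)\mathcal K(s,s)\big)ds$. Since $\mathcal K(s,s)=\frac d{ds}W(e^s)$, this trace is the sum in (13).

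By Young's convolution inequality, the norm of the operator is at most the integral in (13). The modulus of the trace is at most the rank times the norm. ■

## 3. Main results

We begin with the upper bound, which needs no assumption on $\mathcal M$ beyond admissibility.

**Theorem 1**: Let $m,n\ge1$, $0<\alpha<2$ and $\rho\ge0$. Let $\mathcal M$ be admissible with $\kappa(\mathcal M)\le\kappa$. Then there is a controller (4), with $y=q$ and

$$n_c\le m\big(\min\{\alpha,1\}\,\kappa+n\big), \tag{14}$$

that stabilizes (1) for all $M\in\mathcal M$ and $\|F_j\|\le\rho$.

**Proof**: Fix $M_0\in\mathcal M$, and suppose first that $\mathcal M$ is convex. Then $\Xi(tI,M)\in\mathcal M$ for $t\in[0,1]$. By (3), for every complex matrix $X$,

$$\|X-tI\|<\frac1{2\kappa}\ \text{ for some }t\in[0,1]\quad\Longrightarrow\quad\det\Xi(X,M)\neq0\ \text{ for all }M\in\mathcal M. \tag{15}$$

Let $0<\alpha\le1$. Take $\ell=\lfloor\alpha\kappa\rfloor+1$ and $X_j=(j/\ell)I$. We have $\tan(\alpha\pi/4)\le\alpha$. By (7), each matrix $X_{j-1}+z(X_j-X_{j-1})$ with $z\in\mathcal L$ lies within $\alpha/(2\ell)<1/(2\kappa)$ of some $tI$, $t\in[0,1]$. So (8) holds, with $r=m\ell$.

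Let $1<\alpha<2$, and put $p=\lfloor\kappa\rfloor+1$. For $j=1,\dots,p$, pass from $\frac{j-1}pI$ to $\frac jpI$ by raising one diagonal entry at a time. This gives $mp$ steps of rank one. For $z\in[0,1]$, the matrices along these $m$ steps lie within $1/(2p)$ of $\frac{j-1/2}pI$, so (15) applies.

For a step of rank one, the determinant in (8) is a real affine function of $z$. Having no zero in $[0,1]$, it has none in $\mathcal L$. So (8) holds, with $r=mp$. In both cases Lemma 2 gives (14).

Now suppose that $\mathcal M^{-1}$ is convex. Construct a chain $\hat X_0,\dots,\hat X_\ell$ as above for $\mathcal M^{-1}$ and $M_0^{-1}$. If $X=M_0(I-\hat X)M_0^{-1}$, then

$$M_0^{-1}\,\Xi(X,M)\,M^{-1}=M_0^{-1}+\hat X(M^{-1}-M_0^{-1}).$$

Since $\mathcal L$ is invariant under $z\mapsto1-z$, the chain $X_j=M_0(I-\hat X_{\ell-j})M_0^{-1}$ satisfies (8) for $\mathcal M$, with the same $r$. ■

The following theorem shows that the term proportional to $m\alpha\kappa$ cannot be avoided.

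**Theorem 2**: Let $m\ge4$, $n\ge1$, $0<\alpha<2$ and $\alpha\kappa\ge10^6$. There is a polytope $\mathcal Q$ of real nonsingular $m\times m$ matrices, with $\kappa(\mathcal Q)\le\kappa$, that has the following property. Let $\mathcal M=\mathcal Q$ or $\mathcal M=\mathcal Q^{-1}$, and fix any coefficients $F_0,\dots,F_{n-1}$ and any output matrix $C$. Then every controller (4) that stabilizes (1) for all $M\in\mathcal M$ satisfies

$$n_c\ge10^{-11}\,m\alpha\kappa-mn . \tag{16}$$

**Proof**: *Step 1: The polytope.* Put $k=\lfloor m/4\rfloor$, $\eta=1/50$ and $\varepsilon=32/\kappa$. For $j=1,\dots,4$, let

$$v_j=\big(\cos\tfrac{j\pi}4,\ \sin\tfrac{j\pi}4\big)^T,\qquad\Pi_j=v_jv_j^T,\qquad\sigma_j=(-1)^j,\qquad\zeta_j=1+\eta+i\sigma_j\varepsilon .$$

Then

$$\sum_j\sigma_j\Pi_j=0,\qquad\|\Pi_j+\Pi_l\|\le1+1/\sqrt2\quad(j\ne l). \tag{17}$$

Let $\mathcal N$ be the compact convex set of complex $2k\times2k$ matrices

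$$N=\eta I+\sum_{j=1}^4\big[(1-\eta)t_jI-\zeta_j\,\Pi_j\otimes H_j\big],\qquad H_j=H_j^*,\quad0\le H_j\le t_jI,\quad0\le t_j\le1. \tag{18}$$

We claim that, for $\varepsilon\le0.04$,

$$\|N\|\le3.94,\qquad\sigma_{\min}(N)\ge\varepsilon/4. \tag{19}$$

Each bracket in (18) is normal, with eigenvalues $0.98t_j-\zeta_jh$ for some $h\in[0,t_j]$. Its norm is thus at most $0.98$, which gives the first bound.

For the second, let $e$ be a unit vector. Put $p_j=e^*(\Pi_j\otimes I)e$ and $h_j=e^*(\Pi_j\otimes H_j)e\in[0,t_jp_j]$. Choose $l$ with $p_l$ largest. By (17), $p_j<0.86$ for $j\ne l$. Therefore

$$\operatorname{Re}e^*Ne=0.02+\sum_j(0.98t_j-1.02h_j)\ge0.02-0.04h_l+0.1\sum_{j\ne l}h_j .$$

If this real part is below $0.01$, then $h_l>\frac14+\sum_{j\neq l}h_j$, and so

$$|\operatorname{Im}e^*Ne|=\varepsilon\Big|\sum_j\sigma_jh_j\Big|\ge\varepsilon/4 .$$

In either case $|e^*Ne|\ge\varepsilon/4$, which proves (19).

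To each $N$ associate the real $m\times m$ matrix

$$\widehat N=\operatorname{diag}\left(\begin{bmatrix}\operatorname{Re}N&-\operatorname{Im}N\\ \operatorname{Im}N&\operatorname{Re}N\end{bmatrix},\,I_{m-4k}\right).$$

It is unitarily similar to $\operatorname{diag}(N,\bar N,I)$. Let $\mathcal Q$ be a polytope that contains the convex set $\{\widehat N:N\in\mathcal N\}$ and lies within distance $\varepsilon/8$ of it. By (19), its elements are nonsingular and $\kappa(\mathcal Q)\le32/\varepsilon=\kappa$.

From now on we use only that $\mathcal Q$ contains $\widehat N$ for

$$N=I-s\,\zeta_j\,\Pi_j\otimes\xi\xi^*,\qquad s\in[0,1],\quad\xi\in\mathbb C^k,\quad\|\xi\|=1,\quad j=1,\dots,4. \tag{20}$$

*Step 2: A closed-loop transfer function.* Take a stabilizing controller and put $\nu=n_c+mn$. Let $P_I$ be the polynomial $P$ for $M=I$, and define

$$T(\lambda)=\lambda^n\big(P_I(\lambda)+K(\lambda)\big)^{-1}.$$

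In the closed loop with $M=I$, this is the transfer function from a signal added to $u$ to $D^{n\alpha}q$. So $T$ has a real realization of size $\nu$ whose state matrix has no eigenvalue in $\Sigma$, and $T(\infty)=I$. The transfer function $(P_I+K)^{-1}$ from the same signal to $q$ has no pole at $0$, so $T(0)=0$.

By (5), the closed-loop characteristic polynomial for $M$, divided by the one for $I$, equals $\det(I+T(M-I))/\det M$. If $\mathcal M=\mathcal Q$, it follows that

$$\det\big(I+T(\lambda)(M-I)\big)\ne0\qquad(M\in\mathcal Q,\ \lambda\in\operatorname{int}\Sigma). \tag{21}$$

If $\mathcal M=\mathcal Q^{-1}$, use the identity

$$\big(I+T(M^{-1}-I)\big)M=I+(I-T)(M-I),$$

and replace $T(\lambda)$ by $I-T(1/\lambda)$. The new function has all the properties just listed, including (21).

*Step 3: Four Hermitian functions.* Put

$$U=\frac1{\sqrt2}\begin{bmatrix}I_{2k}\\-iI_{2k}\\0\end{bmatrix}\in\mathbb C^{m\times2k},\qquad U_j=U(v_j\otimes I_k),\qquad T_j=U_j^*TU_j .$$

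For $\lambda\ge0$, define Hermitian $k\times k$ matrices $W_j$ and $Z_j$ by

$$\zeta_jT_j-I=W_j+i\sigma_jZ_j. \tag{22}$$

Then $W_j(\infty)=\eta I$, $Z_j(\infty)=\varepsilon I$ and $W_j(0)=-I$. Since

$$W_j=\tfrac12U_j^*(\zeta_jT+\bar\zeta_jT^T)U_j-I,$$

each $W_j$ has a realization of size $2\nu$ whose state matrix has no eigenvalue in $[0,\infty)$.

By (17), $\sum_j\sigma_jT_j=0$. Multiply (22) by $\sigma_j\bar\zeta_j$, sum over $j$, and take anti-Hermitian parts. As all the $\zeta_j$ have the same modulus, this gives

$$(1+\eta)\sum_jZ_j=\varepsilon\sum_j(I+W_j). \tag{23}$$

Fix $j$ and a unit vector $\xi$. Put $f=U_j\xi$ and $V=[f\ \ \bar f]$. For the matrix $N$ in (20), we have $\widehat N-I=-sV\operatorname{diag}(\zeta_j,\bar\zeta_j)V^*$. So (21) says that

$$Y=\operatorname{diag}(\zeta_j,\bar\zeta_j)V^*TV-I_2$$

has no eigenvalue in $[0,\infty)$ on $\operatorname{int}\Sigma$. For $\lambda>0$, the matrix $Y$ has the form (12), with $a=\xi^*W_j\xi$ and $b=\sigma_j\xi^*Z_j\xi$. By Lemma 3 and homogeneity, for all $\lambda>0$ and $\xi\in\mathbb C^k$,

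$$\xi^*W_j\xi>0\quad\Longrightarrow\quad\xi^*Z_j\xi\ne0\ \text{ and }\ |\lambda\,\xi^*W_j'\xi|\le\frac2\alpha|\xi^*Z_j\xi|. \tag{24}$$

*Step 4: An orthonormal basis.* Start with $\mathcal G_k=\mathbb C^k$. For $l=k,k-1,\dots,1$, let $\lambda_l$ be the largest $\lambda>0$ with

$$\max_j\|W_j(\lambda)-\eta I\|_{\mathcal G_l}=\eta/2 .$$

It exists because the left side is continuous, equals $1+\eta$ at $0$, and tends to $0$ at infinity. Choose an index $j_l$ and a unit vector $\xi_l\in\mathcal G_l$ that attain this maximum at $\lambda_l$. Let $\mathcal G_{l-1}$ be the orthogonal complement of $\xi_l$ in $\mathcal G_l$.

Then $\lambda_1\le\dots\le\lambda_k$, and $\mathcal G_l$ is spanned by $\xi_1,\dots,\xi_l$. Moreover,

$$\big|\xi_l^*W_{j_l}(\lambda_l)\xi_l-\eta\big|=\frac\eta2,\qquad\|W_j(\lambda)-\eta I\|_{\mathcal G_l}\le\frac\eta2\quad\text{for all }j\text{ and }\lambda\ge\lambda_l. \tag{25}$$

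In particular, $\xi_1^*W_j\xi_1\ge\eta/2$ on $[\lambda_1,\infty)$. By (24), $\xi_1^*Z_j\xi_1$ does not vanish there, and it tends to $\varepsilon$ at infinity. So these four numbers are positive. By (23), their sum is at most $5\varepsilon$. Thus

$$0<\xi_1^*Z_j\xi_1\le5\varepsilon,\qquad|\lambda\,\xi_1^*W_j'\xi_1|\le10\varepsilon/\alpha\qquad(\lambda\ge\lambda_1). \tag{26}$$

*Step 5: The estimate for $\xi_1$ extends to all directions.* Fix $\lambda\ge\lambda_1$ and $j$, and consider the cone $\mathcal C=\{\xi:\xi^*W_j\xi>0\}$.

Let $\xi\in\mathcal C$. After multiplying $\xi$ by a phase, we may assume $\operatorname{Re}\xi_1^*W_j\xi\ge0$. The segment from $\xi_1$ to $\xi$ then lies in $\mathcal C$, so (24) and (26) give $\xi^*Z_j\xi>0$. Consequently the three Hermitian forms

$$Z_j,\qquad\tfrac2\alpha Z_j+\lambda W_j',\qquad\tfrac2\alpha Z_j-\lambda W_j' \tag{27}$$

are nonnegative on $\mathcal C$.

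Let $\mathcal G$ be a subspace containing $\xi_1$, and put

$$g(\lambda)=1+\max_{j}\|W_j(\lambda)\|_{\mathcal G},\qquad\tau^2=\frac\eta{2g}=\frac1{100g}.$$

Given a unit vector $\xi\in\mathcal G$, choose its phase so that $\operatorname{Re}\xi_1^*W_j\xi=0$. Both vectors $\xi_1\pm\tau\xi$ then belong to $\mathcal C$. Adding the two resulting inequalities shows that each form $\Phi$ in (27) satisfies

$$\xi^*\Phi\xi\ge-100g\;\xi_1^*\Phi\xi_1 . \tag{28}$$

For $\Phi=Z_j$, this gives $\xi^*Z_j\xi\ge-500\varepsilon g$, for every $j$. By (23), $\sum_j\xi^*Z_j\xi\le4\varepsilon g$. Hence $\xi^*Z_j\xi\le1504\varepsilon g$.

For the other two forms, $\xi_1^*\Phi\xi_1\le20\varepsilon/\alpha$ by (26). So (28) gives $|\lambda\,\xi^*W_j'\xi|\le(3008+2000)\varepsilon g/\alpha$. We have proved that

$$\|\lambda W_j'(\lambda)\|_{\mathcal G}\le\gamma\,g(\lambda)\qquad(\lambda\ge\lambda_1),\qquad\text{where }\gamma=\frac{6000\,\varepsilon}\alpha\le\frac14. \tag{29}$$

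*Step 6: Counting states.* Let $\lambda_1\le\mu\le\lambda$, and put $s=\log(\lambda/\mu)$. Let $l$ be the largest index with $\lambda_l\le\lambda$, and take $\mathcal G=\mathcal G_l$ in (29). By (25), $g(\lambda)\le1.03$. Gronwall's inequality in the variable $\log\lambda$ gives $g\le1.03e^{\gamma s}$ on $[\mu,\lambda]$. Hence, for every $j$,

$$\|W_j(\lambda)-W_j(\mu)\|_{\mathcal G_l}\le\psi(s):=1.03\,\gamma\,s\,e^{s/4}. \tag{30}$$

There is a set $S$ of at least $k/8$ indices $l$ that share the same $j_l=j$ and the same sign of $\xi_l^*W_j(\lambda_l)\xi_l-\eta$. Apply Lemma 4 to $W_j$ and $S$.

To check its hypothesis, take $\mu\le\lambda$; the other order follows by taking adjoints. If $\mu<\lambda_1$, then $\Theta(\mu)=0$. Otherwise the ranges of $\Theta(\lambda)$ and $\Theta(\mu)$ lie in the subspace $\mathcal G_l$ of (30), and $W_j(\lambda)-W_j(\mu)$ is Hermitian. So the hypothesis holds with the function $\psi$ of (30).

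Since $s/\sinh(s/2)\le2(1+s)e^{-s/2}$, the integral in (13) is at most

$$2.06\,\gamma\int_0^\infty(1+s)e^{-s/4}\,ds<42\gamma .$$

By (25), the left side of (13) equals $|S|\eta/2\ge k/800$. Therefore $k/800\le2\nu\cdot42\gamma$. Substituting $\gamma=192000/(\alpha\kappa)$ and $k\ge m/7$ gives $\nu\ge10^{-11}m\alpha\kappa$, which is (16). ■

Let $n_c^*(m,n,\alpha,\kappa)$ be the least integer such that every family (1) with admissible $\mathcal M$, $\kappa(\mathcal M)\le\kappa$ and finite $\rho$ has a stabilizing controller of at most that order.

**Corollary 1**: If $m\ge4$, $0<\alpha<2$ and $\alpha\kappa\ge2\cdot10^{11}n$, then

$$5\cdot10^{-12}\,m\alpha\kappa\le n_c^*(m,n,\alpha,\kappa)\le2\,m\alpha\kappa ,$$

both for $y=q$ and for $y=x$.

**Proof**: Combine (14) and (16). ■

The upper bound also holds in the presence of stable zero dynamics.

**Corollary 2**: Let $\mathcal M$ be admissible with $\kappa(\mathcal M)\le\kappa$. Consider a compact family of systems $D^\alpha x=Ax+Bu$, $y=Cx$, of fixed dimension, with $m$ inputs, $m$ outputs and transfer functions $G$. Suppose that every member satisfies:

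1. $CA^jB=0$ for $j<n-1$, and $CA^{n-1}B\in\mathcal M^{-1}$;
2. the zero polynomial $z(\lambda)=\det(\lambda I-A)\det G(\lambda)$ has no root in $\Sigma$.

Then one controller (4) satisfying (14) stabilizes the whole family.

**Proof**: Put $P=G^{-1}$ and $M=(CA^{n-1}B)^{-1}$. The closed-loop characteristic polynomial is $z\det(\lambda I-A_C)\det(P+K)$.

The polynomial $z$ has a fixed degree and leading coefficient $\det M^{-1}$. By compactness, $|z(\lambda)|$ is bounded below on $\Sigma$ by a fixed positive multiple of $(1+|\lambda|)^{\deg z}$.

Up to sign, the entries of $zP$ are cofactors of the system matrix $\left[\begin{smallmatrix}\lambda I-A&B\\-C&0\end{smallmatrix}\right]$. So $z(P-Md)$ is a polynomial matrix with uniformly bounded coefficients, and its degree is at most $\deg z+n-1$. Thus (11) holds uniformly, and the proofs of Lemma 2 and Theorem 1 apply unchanged. ■

**Remark 1**: The constants in Theorem 2 have not been optimized. What matters is that they do not depend on $m$, $n$, $\alpha$ or $\kappa$.

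**Remark 2**: The lower bound concerns controllers of the form (4). It makes no claim about time-varying or nonlinear controllers, or about controllers built from derivatives of other orders.

## 4. Examples

### 4.1. Example 1 *for four channels and four parameters*

Take $m=4$, $n=1$, $y=x$ and any fixed $F_0$. For $0<\varepsilon\le0.04$, let $\mathcal Q$ consist of the matrices $\widehat{N(t)}$, where

$$N(t)=\eta I+\sum_{j=1}^4t_j\big[(1-\eta)I-\zeta_j\Pi_j\big],\qquad t\in[0,1]^4 . \tag{31}$$

This is a subset of (18) with $k=1$, so $\kappa(\mathcal Q)\le16/\varepsilon$. The choice $\mathcal M=\mathcal Q^{-1}$ gives exactly the uncertainty description of Badri et al. (2019), with four independent bounded parameters in $\Delta_I$.

The family (31) contains each $I-\zeta_j\Pi_j$. It also contains $I$, at $t_1=\dots=t_4=49/94$. By convexity it contains all the matrices (20), so Steps 2–4 of the proof of Theorem 2 apply.

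The functions $W_j$ are now scalar. By (26), Lemma 4 holds with $\psi(s)=10\varepsilon s/\alpha$. Since $\int_0^\infty s/\sinh(s/2)\,ds=\pi^2$, we obtain $1/100\le20\pi^2\nu\varepsilon/\alpha$. Together with Theorem 1, this shows that the least stabilizing order, for $\mathcal M=\mathcal Q$ or $\mathcal Q^{-1}$, satisfies

$$\frac{\alpha}{2\cdot10^4\,\varepsilon}-4\le n_c\le\frac{64\,\alpha}\varepsilon+4 .$$

For $\varepsilon=2^{-b}$, the matrices in (31) are specified by $O(b)$ bits. For fixed $\alpha$, the plant is always robustly stabilizable, but its least controller order is $\Theta(2^b)$.

### 4.2. Example 2 *for two channels and* $0<\alpha\le1$

Some restriction on $m$ is necessary in Theorem 2. Let $m=2$, and let $\mathcal M$ be admissible and convex. After changing the sign of one input if necessary, $\det M>0$ on $\mathcal M$. Write

$$M=\begin{bmatrix}a&-b\\b&a\end{bmatrix}+S,\qquad S=S^T,\quad\operatorname{tr}S=0 .$$

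Then $\det M=a^2+b^2-\|S\|^2$, so the points $(a,b)$ form a compact convex set that avoids the origin. Separating this set from the origin gives a rotation $M_0$ with $\operatorname{tr}(M_0^{-1}M)>0$ on $\mathcal M$. The eigenvalues of $M_0^{-1}M$ therefore have positive real parts.

For $z=\lambda/(\lambda+1)$ with $\lambda\in\Sigma$, the matrix

$$\Xi(zI,M)=\frac{M_0(I+\lambda M_0^{-1}M)}{1+\lambda}$$

is thus nonsingular, and $\Xi(I,M)=M$. Lemma 2, with the single step $X_0=0$, $X_1=I$, gives a controller of order $2n$, however large $\kappa$ is.

## 5. Conclusion

A fully actuated fractional-order system with measured coordinates and bounded coefficients is robustly stabilizable whenever its leading coefficient, or the inverse of that coefficient, ranges over a compact convex set of nonsingular matrices. For at least four channels and $\alpha\kappa$ large compared with $n$, the worst-case order of a linear time-invariant controller in $D^\alpha$ is $\Theta(m\alpha\kappa)$. Measuring the whole pseudo-state does not change this rate. Low-order designs must therefore rely on structure in the uncertainty beyond convexity and nonsingularity.

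The growth rate for three channels and the best constants remain open.
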